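# Soft Robust MDPs and Risk-Sensitive MDPs: Equivalence from a Single Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Hu and Li showed that a Markov decision process (MDP) whose transitions are chosen by a penalized adversary is equivalent to a risk-sensitive MDP built from the conjugate convex risk measures. We give a short, self-contained proof of their theorem at full strength. One telescoping identity writes the return of any policy against any adversary as a reference value plus two discounted sums: the agent's advantages and the adversary's Fenchel–Young gaps. The four value equalities and the optimal strategies follow from the signs of these terms. The same identity gives short proofs of their policy gradient theorems, with a better convergence bound.

## 1 Introduction

A planner who distrusts a transition model can either guard against an adversary who alters it, or keep the model and evaluate outcomes with a risk measure. For a single decision, convex duality shows that these approaches agree [2]. This paper concerns the passage from one decision to an infinite horizon.

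Dynamic programming for robust MDPs (RMDPs) was developed by Iyengar [4] and by Nilim and El Ghaoui [9], and has its roots in stochastic games [14]. In a *soft* RMDP, the adversary pays a penalty for the transitions it chooses. Yang et al. [17] obtained the Bellman equation for $f$-divergence penalties and stationary adversaries.

On the risk side, Ruszczyński [13] introduced Markov risk measures, whose connection with robustness was studied further in [1, 11]. Zhang, Hu and Li [18, Theorem 2] proved an exact equivalence between soft RMDPs and a risk-sensitive formulation, for all convex risk measures and including randomized policies. Their proof has three stages:

1. Two inductions solve the finite-horizon problems, using the dual representation of risk measures and an exchange of maximum and minimum.
2. Upper and lower tail estimates carry each problem to the infinite horizon.
3. The limiting Bellman equations are unrolled to identify the optimal strategies.

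**Our Contributions:** We replace all three stages by one identity (Lemma 2), which holds for each fixed policy and adversary. Since nothing is optimized until the identity is in place, the proof needs no finite-horizon problem, no limit of optimal values, and no interchange of an infimum with a supremum or an expectation. It does not invoke the dual representation theorem or any result about ordinary MDPs. Apart from Banach's fixed point theorem, which defines the risk-sensitive values, the only theorem it quotes is that a finite convex function has a subgradient.

The telescoping device is classical. It underlies potential-based reward shaping [8] and the performance difference lemma [5]. Our contribution is to combine it with the Fenchel–Young gap so that it proves the whole theorem at once. Section 4, which the main proof does not use, applies the identity to policy gradient. Appendix A compares our argument with earlier ones, and Appendix B contains the complete proof of the equivalence.

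## 2 Problem Settings and Preliminaries

**Markov Decision Processes.** Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, $P_{s,a}$ the nominal transition distributions, $r:\mathcal S\times\mathcal A\to\mathbb R$ the reward, and $\gamma\in[0,1)$ the discount factor. We write $\Delta(\mathcal S)$ for the probability simplex and $\langle p,V\rangle=\sum_s p(s)V(s)$. A policy may be randomized and history dependent. It is *stationary* if it draws $a_t$ from a distribution $\pi_{s_t}=\pi(\cdot|s_t)$ that depends only on the current state.

**Convex Risk Measures.** A convex risk measure is a convex function $\sigma:\mathbb R^{\mathcal S}\to\mathbb R$ with two further properties:

- Monotonicity: $\sigma(V)\le\sigma(W)$ whenever $W\le V$.
- Translation invariance: $\sigma(V+m\mathbf 1)=\sigma(V)-m$ for $m\in\mathbb R$.

Each pair $(s,a)$ carries such a measure $\sigma_{s,a}=\sigma(P_{s,a},\cdot)$. The associated penalty $D_{s,a}=D(\cdot,P_{s,a})$ is

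$$
D_{s,a}(p)=\sup_{W\in\mathbb R^{\mathcal S}}\big(-\sigma_{s,a}(W)-\langle p,W\rangle\big),\qquad p\in\Delta(\mathcal S). \tag{1}
$$

It is at least $-\sigma_{s,a}(0)$ and may equal $+\infty$. We use the convention $0\cdot\infty=0$.

**Soft Robust MDPs.** An adversary is an arbitrary sequence of transition kernels $\widehat P=\{\widehat P_t\}_{t\ge0}$. The state $s_{t+1}$ is drawn from $p_t:=\widehat P_{t;s_t,a_t}$. The return from $s_0=s$ is

$$
J_s(\pi,\widehat P)=\mathbb E\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)+\gamma D_{s_t,a_t}(p_t)\big).
$$

The bracket is bounded below, so the return is well defined in $(-\infty,+\infty]$, and the expectation commutes with the sum. Let $J_{s,a}(\pi,\widehat P)$ be the return when $a_0=a$ is prescribed and $\pi$ chooses the later actions. The soft robust values are

$$
\begin{aligned}
\overline V^\pi(s)&=\inf_{\widehat P}J_s(\pi,\widehat P), &\qquad \overline V^\star(s)&=\sup_\pi\overline V^\pi(s),\\
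\overline Q^\pi(s,a)&=\inf_{\widehat P}J_{s,a}(\pi,\widehat P), &\qquad \overline Q^\star(s,a)&=\sup_\pi\overline Q^\pi(s,a),
\end{aligned}
$$

where the suprema range over all policies.

**Risk-Sensitive MDPs.** For $V\in\mathbb R^{\mathcal S}$, put $Q_V(s,a)=r(s,a)-\gamma\sigma_{s,a}(V)$. For a stationary policy $\pi$, the value $\widetilde V^\pi$ is the solution of

$$
V(s)=\sum_a\pi(a|s)\,Q_V(s,a)\quad\text{for all }s, \tag{2}
$$

and $\widetilde V^\star$ is the solution of

$$
V(s)=\max_a Q_V(s,a)\quad\text{for all }s. \tag{3}
$$

Monotonicity and translation invariance give $|\sigma_{s,a}(V)-\sigma_{s,a}(W)|\le\|V-W\|_\infty$. Both right-hand sides are therefore $\gamma$-contractions, and each equation has exactly one solution by Banach's theorem. We set $\widetilde Q^\pi=Q_{\widetilde V^\pi}$ and $\widetilde Q^\star=Q_{\widetilde V^\star}$.

## 3 Equivalence of the Two Formulations

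**Theorem 1** (Equivalence; Zhang, Hu and Li [18, Theorem 2]). *Let the penalties and the convex risk measures be related by (1). Then the minima below are attained, and the following hold for every choice of minimizers and maximizers.*

*(i) For every stationary policy $\pi$, we have $\overline V^\pi=\widetilde V^\pi$ and $\overline Q^\pi=\widetilde Q^\pi$. From every initial state, the infimum over adversaries is attained by the stationary kernel*

$$
\widehat P^\pi_{s,a}\in\operatorname*{argmin}_{p\in\Delta(\mathcal S)}\big(D_{s,a}(p)+\langle p,\widetilde V^\pi\rangle\big).
$$

*(ii) We have $\overline V^\star=\widetilde V^\star$ and $\overline Q^\star=\widetilde Q^\star$. From every initial state, the deterministic stationary policy and the stationary kernel*

$$
\pi^\star(s)\in\operatorname*{argmax}_a\widetilde Q^\star(s,a),\qquad
\widehat P^\star_{s,a}\in\operatorname*{argmin}_{p\in\Delta(\mathcal S)}\big(D_{s,a}(p)+\langle p,\widetilde V^\star\rangle\big)
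$$

*form a saddle point of the return, and so solve the sup-inf problem.*

The proof measures each move against a reference function $V\in\mathbb R^{\mathcal S}$. Define the agent's *advantage* and the adversary's *gap* by

$$
A_V(s,a)=Q_V(s,a)-V(s),\qquad g_V(s,a,p)=D_{s,a}(p)+\langle p,V\rangle+\sigma_{s,a}(V).
$$

**Lemma 1** (Zero minimal gap). *For all $V,s,a$, we have $\min_{p\in\Delta(\mathcal S)}g_V(s,a,p)=0$, and the minimum is attained.*

**Lemma 2** (Return identity). *For every $V$, every policy $\pi$ and every adversary $\widehat P$,*

$$
J_s(\pi,\widehat P)=V(s)+\sum_{t\ge0}\gamma^t\,\mathbb E\,A_V(s_t,a_t)+\sum_{t\ge0}\gamma^{t+1}\,\mathbb E\,g_V(s_t,a_t,p_t). \tag{4}
$$

When $V=\widetilde V^\star$, the first sum is nonpositive, and the agent can make it zero whatever the adversary does. The second sum is nonnegative, and the adversary can make it zero whatever the agent does. Hence the value of the game is $V(s)$. Appendix B gives the details.

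**Remark 1** (Scope). The tail estimates in [18] use $D\ge0$ and $D(P_{s,a},P_{s,a})=0$. Neither condition follows from (1), and neither is needed here. Our proof also applies unchanged if $p_t$ depends on the entire history. Finally, since $r$ is arbitrary, part (i) covers the policy-regularized rewards $r(s,a)+\mathcal R(\pi_s)$ mentioned in [18].

## 4 Consequences for Policy Gradient

From now on, $V^\pi,Q^\pi,V^\star$ denote the common values in Theorem 1, all policies are stationary, and one minimizer $\widehat P^\pi$ is fixed for each $\pi$. For an initial distribution $\rho$, put

$$
V(\rho)=\langle\rho,V\rangle,\qquad d^{\pi,\widehat P}(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s),\qquad d^\pi=d^{\pi,\widehat P^\pi}.
$$

**Lemma 3** (Two-sided performance difference). *For policies $\pi,\pi'$, let $f(s)=\langle\pi'_s-\pi_s,Q^\pi(s,\cdot)\rangle$. Then*

$$
\langle d^{\pi'},f\rangle\;\le\;(1-\gamma)\big(V^{\pi'}(\rho)-V^\pi(\rho)\big)\;\le\;\langle d^{\pi',\widehat P^\pi},f\rangle. \tag{5}
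$$

Letting $\pi'$ approach $\pi$ gives the gradient.

**Theorem 2** (Policy gradient; [18, Theorem 3]). *If $\theta\mapsto\pi_\theta$ and all $\sigma_{s,a}$ are differentiable, then so is $\theta\mapsto V^{\pi_\theta}(\rho)$, and*

$$
\nabla_\theta V^{\pi_\theta}(\rho)=\frac1{1-\gamma}\sum_{s,a}d^{\pi_\theta}(s)\,Q^{\pi_\theta}(s,a)\,\nabla_\theta\pi_\theta(a|s).
$$

The form stated in [18] results from taking $\rho$ to be a point mass and writing $\nabla\pi=\pi\nabla\log\pi$.

For direct parameterization, and without differentiability of $\sigma$, the algorithm studied in [18] is

$$
\pi^{k+1}_s=\operatorname{Proj}_{\Delta(\mathcal A)}\Big(\pi^k_s+\frac{\eta\,d^{\pi^k}(s)}{1-\gamma}\,Q^{\pi^k}(s,\cdot)\Big). \tag{6}
$$

We use the same conditions as that analysis, where the normalization of $\sigma$ is implicit.

**Assumption 1.** Rewards lie in $[0,1]$, $\sigma_{s,a}(0)=0$ for all $s,a$, and there is a constant $M>0$ with $d^\pi(s)\ge1/M$ for all $\pi,s$.

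**Theorem 3** (Convergence rate). *Under Assumption 1, let $0<\eta\le2M(1-\gamma)^2$ and $\delta_k=V^\star(\rho)-V^{\pi^k}(\rho)$. Then*

$$
\sum_{k\ge0}\delta_k^2\le\frac{4M^2}{\eta(1-\gamma)},\qquad\text{and}\qquad\delta_k\le\frac{4M^2}{\eta k}\quad\text{for }k\ge1.
$$

**Remark 2** (Comparison). For the step size $\eta=(1-\gamma)^3/(2|\mathcal A|M)$ of [18, Theorem 4], the first bound is $8|\mathcal A|M^3/(1-\gamma)^4$. Since $M\ge1$, this implies the bound $16|\mathcal A|M^4/(1-\gamma)^4$ stated there. The authors of [18] ask whether their dependence on $M$ is unavoidable. It is not: the step size $\eta=2M(1-\gamma)^2$ gives $\delta_k\le2M/((1-\gamma)^2k)$. The idea of bounding the improvement state by state comes from the work of Liu et al. [6] on ordinary MDPs, for which an $O(1/k)$ rate was proved earlier by Xiao [16].

## 5 Conclusions and Discussions

After the telescoping terms are removed, a soft RMDP becomes a game in which each player can hold its own contribution at zero and cannot improve on zero. This proves the equivalence, identifies the optimal strategies, and supplies the inequality behind the policy gradient results. The argument relies on the adversary choosing a separate distribution for each state-action pair, as in [18]. We do not treat penalties that couple different pairs, or the offline sample complexity result of [18].

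## References

[1] N. Bäuerle and A. Glauner. Markov decision processes with recursive risk measures. *European Journal of Operational Research*, 296(3):953–966, 2022.

[2] H. Föllmer and A. Schied. Convex measures of risk and trading constraints. *Finance and Stochastics*, 6:429–447, 2002.

[3] J. Grand-Clément. Robust Markov decision processes: An introduction using convex optimization and game theory. arXiv:2611.06672, 2026.

[4] G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

[5] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[6] J. Liu, W. Li, D. Lin, K. Wei and Z. Zhang. On the convergence of projected policy gradient for any constant step sizes. arXiv:2311.01104, 2023.

[7] F. Maccheroni, M. Marinacci and A. Rustichini. Dynamic variational preferences. *Journal of Economic Theory*, 128:4–44, 2006.

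[8] A. Y. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

[9] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5):780–798, 2005.

[10] B. O'Donoghue. On the connection between Bregman divergence and value in regularized Markov decision processes. arXiv:2210.12160, 2022.

[11] T. Osogami. Robustness and risk-sensitivity in Markov decision processes. *NeurIPS*, 2012.

[12] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[13] A. Ruszczyński. Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming*, 125:235–261, 2010.

[14] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39:1095–1100, 1953.

[15] S. Wang, N. Si, J. Blanchet and Z. Zhou. On the foundation of distributionally robust reinforcement learning. arXiv:2311.09018, 2023.

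[16] L. Xiao. On the convergence rates of policy gradient methods. *Journal of Machine Learning Research*, 23, 2022.

[17] W. Yang, H. Wang, T. Kozuno, S. M. Jordan and Z. Zhang. Robust Markov decision processes without model estimation. arXiv:2302.01248, 2023.

[18] R. Zhang, Y. Hu and N. Li. Soft robust MDPs and risk-sensitive MDPs: Equivalence, policy gradient, and sample complexity. *ICLR*, 2024. arXiv:2306.11626.

[19] The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

## Appendix A: More Related Works

**Proofs of robust Bellman equations:** Starting from the fixed point and verifying that it is the value goes back to Shapley [14]. The closest argument in robust MDPs is Iyengar's infinite-horizon proof for hard constraints [4]. It iterates the Bellman inequality, merges the nested infima by rectangularity, and bounds the tail. The last stage of the proof in [18] unrolls the Bellman equation in a similar way. Identity (4) is an exact form of this verification idea, in which the nested infima never arise.

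Among recent treatments of hard constraints, Grand-Clément [3] first develops ordinary MDP theory and then models policy evaluation as an MDP for the adversary. The short argument in [19, Lemma 8] uses backward induction and a tail bound uniform over adversaries, which is unavailable for unbounded penalties. Wang et al. [15] classify the information structures for which dynamic programming holds. These three works also cover $s$-rectangular uncertainty, which lies outside Theorem 1.

**Penalties and exact identities:** Recursive evaluation with penalized models appears in economics as dynamic variational preferences [7]. For regularized policies, O'Donoghue [10] relates suboptimality to accumulated Bregman divergence. The gaps in (4) play a similar role for the adversary. Lemma 1 is the finite-dimensional dual representation of [2] with attainment, and we include its standard subgradient proof.

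## Appendix B: Proof of Theorem 1

*Proof of Lemma 1.* Fix $s,a$ and write $\sigma=\sigma_{s,a}$. Taking $W=V$ in (1) gives $g_V\ge0$. A finite convex function on $\mathbb R^{\mathcal S}$ has a subgradient at every point [12, Theorem 23.4], so some $p\in\mathbb R^{\mathcal S}$ satisfies

$$
\sigma(W)+\langle p,W\rangle\ge\sigma(V)+\langle p,V\rangle\quad\text{for all }W. \tag{7}
$$

Taking $W=V+e_{s'}$, with $e_{s'}$ a coordinate vector, gives $p(s')\ge0$ by monotonicity. Taking $W=V\pm\mathbf 1$ gives $\langle p,\mathbf 1\rangle=1$ by translation invariance. Thus $p\in\Delta(\mathcal S)$. By (7), the supremum in (1) is attained at $W=V$, which means that $g_V(s,a,p)=0$. ∎

*Proof of Lemma 2.* The terms in $\sigma$ cancel in $A_V+\gamma g_V$, so

$$
r(s_t,a_t)+\gamma D_{s_t,a_t}(p_t)=A_V(s_t,a_t)+\gamma g_V(s_t,a_t,p_t)+\big[V(s_t)-\gamma\langle p_t,V\rangle\big].
$$

Multiply by $\gamma^t$, take expectations and sum over $t$. This is valid, with $+\infty$ allowed, because $g_V\ge0$ and the other terms on the right are bounded. Since $\mathbb E\langle p_t,V\rangle=\mathbb E\,V(s_{t+1})$, the bracketed terms telescope to $V(s)$. ∎

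*Proof of Theorem 1.* By Lemma 1, the minimizers of $D_{s,a}(p)+\langle p,V\rangle$ exist and are exactly the zeros of $g_V(s,a,\cdot)$. Thus, for any policy, the second sum in (4) is nonnegative, and it vanishes if the adversary always uses such minimizers.

**A fixed policy.** Take $V=\widetilde V^\pi$. Equation (2) says that $\sum_a\pi(a|s)A_V(s,a)=0$ for every $s$. Under $\pi$, each term of the first sum in (4) therefore vanishes. Hence, for every $\widehat P$,

$$
J_s(\pi,\widehat P^\pi)=V(s)\le J_s(\pi,\widehat P). \tag{8}
$$

So $\overline V^\pi=V$, and $\widehat P^\pi$ attains the infimum.

**The optimal value.** Take $V=\widetilde V^\star$. Equation (3) says that $A_V(s,a)\le0$, with equality at $a=\pi^\star(s)$. Each term of the first sum in (4) is therefore nonpositive under any policy, and zero under $\pi^\star$. Hence, for every policy $\pi'$ and every $\widehat P$,

$$
J_s(\pi',\widehat P^\star)\le V(s)\le J_s(\pi^\star,\widehat P). \tag{9}
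$$

The left inequality gives $\overline V^\star\le V$, and the right gives $\overline V^\star\ge V$. Both are equalities at $(\pi^\star,\widehat P^\star)$, so this pair is a saddle point.

**The Q-functions.** Prescribing $a_0=a$ gives another policy, so (4) still applies. Its terms $V(s)+A_V(s_0,a_0)$ now add up to $Q_V(s,a)$, and all other terms behave as before. Thus (8) and (9) hold with $J_{s,a}$ in place of $J_s$ and $Q_V(s,a)$ in place of $V(s)$. This gives $\overline Q^\pi=\widetilde Q^\pi$ and $\overline Q^\star=\widetilde Q^\star$. ∎

## Appendix C: Proof of Lemma 3 and Theorems 2 and 3

*Proof of Lemma 3.* Apply (4) to the policy $\pi'$ with $V=V^\pi$, and average over $s\sim\rho$. Since $\sum_a\pi'(a|s)A_V(s,a)=f(s)$, the first sum equals $\langle d^{\pi',\widehat P},f\rangle/(1-\gamma)$.

For $\widehat P=\widehat P^{\pi'}$, the return is $V^{\pi'}(\rho)$ and the gaps are nonnegative, which gives the lower bound. For $\widehat P=\widehat P^\pi$, the return is at least $V^{\pi'}(\rho)$ and the gaps vanish, which gives the upper bound. ∎

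*Proof of Theorem 2.* Put $\pi=\pi_\theta$ and $\pi'=\pi_{\theta+h}$, and let $h\to0$. Then

$$
f(s)=\sum_aQ^\pi(s,a)\langle\nabla_\theta\pi_\theta(a|s),h\rangle+o(\|h\|).
$$

In particular $f=O(\|h\|)$, so (5) applied to point masses shows that $V^{\pi'}\to V^\pi$.

Any zero $p$ of $g_V(s,a,\cdot)$ satisfies (7), so $p=-\nabla\sigma_{s,a}(V)$. A differentiable convex function on $\mathbb R^{\mathcal S}$ has a continuous gradient [12, Corollary 25.5.1], and hence $\widehat P^{\pi'}\to\widehat P^\pi$. The series defining $d^{\pi,\widehat P}$ converges uniformly, so it is continuous in the policy and the stationary kernel. Both distributions in (5) therefore tend to $d^\pi$, and both bounds equal $\langle d^\pi,f\rangle+o(\|h\|)$. Substituting the expansion of $f$ proves the theorem. ∎

*Proof of Theorem 3.* Since $\sigma_{s,a}(0)=0$, we have $\min V\le-\sigma_{s,a}(V)\le\max V$. The contraction in (2) thus preserves $[0,1/(1-\gamma)]^{\mathcal S}$, so all values and Q-values lie in $[0,1/(1-\gamma)]$.

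Fix $k$, write $\pi=\pi^k$, and set

$$
b(s)=\max_aQ^\pi(s,a)-V^\pi(s)\in\Big[0,\frac1{1-\gamma}\Big],\qquad
\eta_s=\frac{\eta\,d^\pi(s)}{1-\gamma}\;\ge\;\alpha:=\frac{\eta}{(1-\gamma)M}.
$$

By (6), $\pi^{k+1}_s$ maximizes

$$
\langle y-\pi_s,Q^\pi(s,\cdot)\rangle-\frac{\|y-\pi_s\|_2^2}{2\eta_s}
$$

over $y\in\Delta(\mathcal A)$. Compare it with $y=\pi_s+\lambda(e_a-\pi_s)$, where $a$ maximizes $Q^\pi(s,\cdot)$ and $\lambda=\alpha b(s)/2$. The bound on $\eta$ ensures that $\lambda\le1$. Since $\|e_a-\pi_s\|_2^2\le2$, we obtain

$$
\langle\pi^{k+1}_s-\pi_s,Q^\pi(s,\cdot)\rangle\ge\lambda b(s)-\frac{\lambda^2}{\alpha}=\frac{\alpha\,b(s)^2}4 .
$$

The upper bound in (5), with $\pi'=\pi^\star$, gives $0\le(1-\gamma)\delta_k\le\|b\|_\infty$. The lower bound, with $\pi'=\pi^{k+1}$ and $d^{\pi^{k+1}}\ge1/M$, then gives

$$
\delta_k-\delta_{k+1}\ge\frac{\alpha\|b\|_\infty^2}{4M(1-\gamma)}\ge\frac{\eta}{4M^2}\,\delta_k^2 .
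$$

Summing over $k$ and using $\delta_0\le1/(1-\gamma)$ proves the first claim.

The sequence $\delta_k$ is nonincreasing, so if it reaches zero it stays there. As long as $\delta_{k+1}>0$, dividing the last inequality by $\delta_k\delta_{k+1}$ gives $1/\delta_{k+1}-1/\delta_k\ge\eta/(4M^2)$. Summing these inequalities proves the second claim. ∎
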